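\documentclass[11pt]{amsart}

\usepackage{amsthm,amsmath,amssymb,tikz}
\usepackage[margin=3.25cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bi}{\leftrightarrow}
\DeclareMathOperator{\rank}{rank}

\numberwithin{equation}{section}
\numberwithin{figure}{section}

\title[A Short Proof of Restricted Trek Separation]{A Short Proof of
  Restricted Trek Separation in Gaussian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{Covariance matrix, generic rank, graphical model, mixed graph,
  trek separation}

\begin{document}

\begin{abstract}
  In a Gaussian graphical model, many constraints on the covariance
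  matrix can be traced to small sets of vertices that block all treks of
  a certain kind.  The restricted trek separation theorem of Drton,
  Robeva and Weihs makes this precise: it identifies the generic rank of
  a matrix of restricted trek sums with the size of a smallest
  separator, and it expands the minors of that matrix in trek systems.
  The known proof of the rank formula expands determinants, rules out
  cancellation, applies Menger's theorem, and reduces mixed graphs to
  directed graphs.  We give a proof that needs none of these steps.  We
  add rows and columns to the matrix for as long as its rank stays the
  same, and one differentiation shows that the nodes indexing both a row
  and a column form a smallest separator.  The argument uses only
  elementary linear algebra and also applies to graphs with directed
  cycles.
\end{abstract}

\maketitle

\section{Introduction}
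\label{sec:introduction}

Let $G=(V,\mathcal D,\mathcal B)$ be a mixed graph, with a finite set
$V$ of vertices, directed edges $i\to j$ in $\mathcal D$, and bidirected
edges $i\bi j$ in $\mathcal B$.  The Gaussian graphical model of $G$
consists of the distributions of random variables that solve
\begin{equation}
  \label{eq:sem}
  Z_j \;=\; \sum_{i\,:\,i\to j\in\mathcal D}\lambda_{ij}Z_i+\epsilon_j,
  \qquad j\in V.
\end{equation}
Here the errors are jointly Gaussian, and two of them may be correlated
only if a bidirected edge joins their vertices.  Missing edges force
polynomial relations on the covariance matrix $\Sigma=(\sigma_{ij})$ of
the $Z_j$, and one would like to read these relations off the graph.

For subdeterminants of $\Sigma$, this is achieved by the trek separation
theorem of Sullivant, Talaska and Draisma \cite{STD}; see
\cite[Section~11]{D} for a survey.  Other relations occur already on
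four vertices.

\begin{example}
  \label{ex:verma}
  In the model of the Verma graph, shown in Figure~\ref{fig:verma}(a),
  every covariance matrix satisfies
  \[
    \begin{vmatrix}
      |\Sigma_{123,123}| & |\Sigma_{123,124}|\\
      \sigma_{13} & \sigma_{14}
    \end{vmatrix}\;=\;0.
  \]
  This way of writing the Verma constraint, as a \emph{nested
  determinant}, is due to Drton, Robeva and Weihs \cite{DRW}.
\end{example}

To explain such relations, \cite{DRW} confines the left and right sides
of treks to two prescribed vertex sets.  Its main theorem
\cite[Theorem~4.4]{DRW}, restated below as Theorem~\ref{thm:main},
determines the ranks and minors of the resulting matrices.

It is well known that treks are directed paths in a digraph made from
two copies of $G$ \cite{STD,DST,W+}.  The formula for minors is then the
Lindstr\"om--Gessel--Viennot lemma \cite{Lin,GV}, and the upper bound on
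the rank is easy.  The work lies in the lower bound.  Menger's theorem
supplies disjoint paths, but a parameter may label one arc in each copy
of $G$, and so the terms of the minor might cancel.  For general
digraphs with repeated weights they do: if two sources are joined to two
sinks by four arcs of equal weight, then there are two disjoint paths
but the rank is one.

The proofs in \cite{STD} and \cite[Appendix~A]{DRW} exclude cancellation
by a Cauchy--Binet expansion that relies on uncorrelated errors.  They
then subdivide the bidirected edges and show that this changes neither
generic ranks nor the sizes of smallest separators.  Alternatively,
Draisma, Sullivant and Talaska \cite{DST} prove, again after
subdivision, that trek systems with equal monomials have equal signs.
More recent work on directed graphs also proceeds through trek systems.
Sturma and Drton \cite{SD} give a sufficient condition for invertibility
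of block matrices of trek sums in subgraphs, and Dadgostari and Nazemi
\cite[Theorem~6]{DN} treat cyclic graphs with independent errors by
means of other determinant expansions.

In this paper, we construct the separator directly from the matrix,
without ever looking for disjoint paths.  Repeated parameters are dealt
with in a few lines, using the fact that each error variance labels only
one arc.  The tools have classical antecedents.  That a derivative of a
matrix of maximal rank maps its kernel into its image goes back to
Flanders \cite{Fla}.  Generic matrices, extremal submatrices and
perturbations of single entries are familiar from algebraic treatments
of K\H{o}nig's theorem and its relatives \cite{Edm,Lov,Bap,Gee}.  The
closest work in that direction is Weaver's linear version of Menger's
theorem \cite[Section~1.4]{Wea}, which uses rank-one perturbations and
also describes a separator by enlarging the source and the target.  In
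that setting the arc weights vary independently, which they do not for
treks.

We fix notation in Section~\ref{sec:background} and state the theorem in
Section~\ref{sec:restricted}.  Section~\ref{sec:proof} contains the new
proof of the rank formula.  In Section~\ref{sec:discussion} we compare
it with the earlier proof and extend it to cyclic graphs.  The formula
for minors, which plays no role in the rank formula, is proved by a
short induction in Appendix~\ref{app:minors}.

\begin{figure}[t]
  \centering
  \tikzset{
    every node/.style={circle, draw, thick, inner sep=0.5mm,
      minimum size=0.65cm, fill=gray!20},
    every path/.style={thick}
  }
  (a)\;
  \begin{tikzpicture}[baseline=0pt]
    \node (1) at (0,0) {$1$};
    \node (2) at (1.5,0) {$2$};
    \node (3) at (3,0) {$3$};
    \node (4) at (4.5,0) {$4$};
    \draw[blue,-latex] (1) -- (2);
    \draw[blue,-latex] (2) -- (3);
    \draw[blue,-latex] (3) -- (4);
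    \draw[blue,-latex] (1) to[bend right=35] (3);
    \draw[red,latex-latex] (2) to[bend left=35] (4);
  \end{tikzpicture}
  \qquad (b)\;
  \begin{tikzpicture}[baseline=0pt]
    \node (p2) at (0,1.1) {$2'$};
    \node (p4) at (3,1.1) {$4'$};
    \node (q2) at (0,-0.5) {$2$};
    \node (q3) at (1.5,-0.5) {$3$};
    \node (q4) at (3,-0.5) {$4$};
    \draw[blue,-latex] (q2) -- (q3);
    \draw[blue,-latex] (q3) -- (q4);
    \draw[-latex] (p2) -- (q2);
    \draw[-latex] (p4) -- (q4);
    \draw[red,-latex] (p2) -- (q4);
    \draw[red,-latex] (p4) -- (q2);
  \end{tikzpicture}
  \caption{(a) The Verma graph.  (b) The digraph $H$ of
    Section~\ref{sec:paths} for $P=\{2,4\}$ and $Q=\{2,3,4\}$.}
  \label{fig:verma}
\end{figure}

\section{Background}
\label{sec:background}

\subsection{Structural equation models}

Our graphs have no self-loops.  Except in Section~\ref{sec:discussion},
they are also \emph{acyclic}, meaning that $(V,\mathcal D)$ has no
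directed cycle.  Write $\mathbb R^{\mathcal D}$ for the real
$V\times V$ matrices $\Lambda=(\lambda_{ij})$ with $\lambda_{ij}=0$
unless $i\to j\in\mathcal D$.  Write $\mathit{PD}(\mathcal B)$ for the
symmetric positive definite $V\times V$ matrices $\Omega=(\omega_{ij})$
with $\omega_{ij}=0$ unless $i=j$ or $i\bi j\in\mathcal B$.  If the
errors in~\eqref{eq:sem} have covariance matrix $\Omega$, then
$\Sigma=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}$.

The \emph{parameters} are the $\lambda_{ij}$ for directed edges, the
$\omega_{ij}=\omega_{ji}$ for bidirected edges, and the $\omega_{jj}$
for vertices.  In these coordinates,
$\mathbb R^{\mathcal D}\times\mathit{PD}(\mathcal B)$ is a nonempty open
set.  A property holds \emph{generically} if it holds at all points of
this set outside the zeros of some nonzero polynomial.  We write
$\mathbb K$ for the field of real rational functions in the parameters.

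\subsection{Treks and trek systems}

We use the conventions of \cite{DST}.  In particular, a directed path
may consist of a single vertex.

\begin{definition}
  A \emph{trek} $\tau$ from $a$ to $b$ is an ordered pair of directed
  paths, the first from some vertex $s$ to $a$ and the second from some
  vertex $t$ to $b$, where $s=t$ or $s\bi t\in\mathcal B$.  The vertex
  sets of the two paths are the \emph{left side} and the \emph{right
  side} of $\tau$.  The \emph{trek monomial} $\sigma(\tau)$ is
  $\omega_{st}$ times the product of the $\lambda_{ij}$ along the first
  path times the product of the $\lambda_{ij}$ along the second.
\end{definition}

Let $A=\{a_1,\dots,a_k\}$ and $B=\{b_1,\dots,b_k\}$ be ordered sets of
$k$ vertices.  A \emph{trek system} $\mathcal T$ from $A$ to $B$
consists of one trek from $a_i$ to $b_{\pi(i)}$ for each $i$, where
$\pi$ is a permutation.  The sign of $\pi$ is denoted by
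$(-1)^{\mathcal T}$.  The system has \emph{no sided intersection} if its
$k$ left sides are pairwise disjoint and its $k$ right sides are
pairwise disjoint.

\section{Restricted trek separation}
\label{sec:restricted}

Fix vertex sets $A\subseteq P\subseteq V$ and $B\subseteq Q\subseteq V$.

\begin{definition}[\cite{DRW}]
  A trek is \emph{$(P,Q)$-restricted} if its left side is contained in
  $P$ and its right side in $Q$.  A pair $(S_L,S_R)$ of vertex sets
  \emph{$(P,Q)$-restricted trek-separates} $A$ and $B$ if, for each such
  trek from a vertex of $A$ to a vertex of $B$, the left side meets
  $S_L$ or the right side meets $S_R$.  We call such a pair a
  \emph{separator}, and $|S_L|+|S_R|$ its \emph{size}.
\end{definition}

\begin{theorem}[{\cite[Theorem~4.4]{DRW}}]
  \label{thm:main}
  Let $G$ be an acyclic mixed graph.  For
  $\Lambda\in\mathbb R^{\mathcal D}$ and
  $\Omega\in\mathit{PD}(\mathcal B)$, put
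  \[
    \Sigma^{(P,Q)}\;=\;\left[(I-\Lambda)_{P,P}\right]^{-T}\Omega_{P,Q}
    \left[(I-\Lambda)_{Q,Q}\right]^{-1}.
  \]
  \begin{enumerate}
  \item[(i)] Let $m$ be the least size of a pair that
    $(P,Q)$-restricted trek-separates $A$ and $B$.  Then
    $\rank\Sigma^{(P,Q)}_{A,B}\le m$ for all $(\Lambda,\Omega)$, and
    equality holds generically.
  \item[(ii)] If $|A|=|B|$, then $\det\Sigma^{(P,Q)}_{A,B}$ equals
    \[
      \mathcal P_{A,B,(P,Q)}\;:=\;\sum_{\mathcal T}(-1)^{\mathcal T}
      \prod_{\tau\in\mathcal T}\sigma(\tau),
    \]
    where $\mathcal T$ ranges over the systems of $(P,Q)$-restricted
    treks from $A$ to $B$ with no sided intersection.
  \end{enumerate}
\end{theorem}

We prove (i) in Section~\ref{sec:proof} and (ii) in
Appendix~\ref{app:minors}.  The case $P=Q=V$ of (i) is ordinary trek
separation, which we do not assume.

The application to nested determinants in \cite[Theorem~5.3 and
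Corollary~5.6]{DRW} now takes the following form.  Call
$\mathcal P_{A,B,(P,Q)}$ a \emph{restricted trek polynomial} of order
$|A|$.

\begin{corollary}
  Let $N$ be an $n\times n$ matrix of subdeterminants of $\Sigma$ that
  factor as $N_{ij}=\alpha_i\beta_j\gamma_{ij}$, as polynomials in the
  parameters.  Suppose that the $\alpha_i$, the $\beta_j$ and
  $\det(\gamma_{ij})$ are restricted trek polynomials.  Then
  $\det N=\det(\gamma_{ij})\prod_i\alpha_i\prod_j\beta_j$, and this
  vanishes on the whole model if and only if the vertex sets defining
  one of these $2n+1$ factors admit a separator of size less than the
  order of that factor.
\end{corollary}

\begin{proof}
  Take $\alpha_i$ out of row $i$ and $\beta_j$ out of column $j$.  A
  product of polynomials is zero exactly when a factor is zero, and
  Theorem~\ref{thm:main} applies to each factor.
\end{proof}

\section{Separators from maximal submatrices}
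\label{sec:proof}

Unless we evaluate them explicitly, the parameters are now
indeterminates, and all linear algebra takes place over $\mathbb K$.

\subsection{Treks as paths}
\label{sec:paths}

We start with the standard doubling construction
\cite{STD,DST,W+,DRW}.  Let $P'=\{i':i\in P\}$ be a disjoint copy of
$P$.  Define a weighted digraph $H$ on the node set $U=P'\cup Q$, with
the arcs
\begin{align*}
  j'\to i' &\quad\text{of weight }\lambda_{ij},
  &&\text{if } i,j\in P \text{ and } i\to j\in\mathcal D,\\
  i'\to j &\quad\text{of weight }\omega_{ij},
  &&\text{if } i\in P,\ j\in Q, \text{ and } i=j \text{ or }
     i\bi j\in\mathcal B,\\
  i\to j &\quad\text{of weight }\lambda_{ij},
  &&\text{if } i,j\in Q \text{ and } i\to j\in\mathcal D.
\end{align*}
Paths in $H$ are always directed, and the weight of a path is the
product of the weights of its arcs.  A path from $a'\in P'$ to $b\in Q$
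runs backwards along a directed path of $G$ inside $P$, crosses once,
and runs forwards along a directed path inside $Q$.  It is therefore the
same thing as a $(P,Q)$-restricted trek $\tau$ from $a$ to $b$, and its
weight is $\sigma(\tau)$.  In a separator we may assume
$S_L\subseteq P$ and $S_R\subseteq Q$.  Putting $S=S_L'\cup S_R$, we see
that
\begin{equation}
  \label{eq:m}
  m\;=\;\min\{|S| : S\subseteq U \text{ meets every path from } A'
  \text{ to } B\}.
\end{equation}

The weighted adjacency matrix of $H$ and its \emph{path matrix} are
\[
  W=\begin{pmatrix}(\Lambda_{P,P})^T&\Omega_{P,Q}\\
    0&\Lambda_{Q,Q}\end{pmatrix},
  \qquad
  M=(I-W)^{-1}=I+W+W^2+\cdots.
\]
The entry $M_{uv}$ is the total weight of the paths from $u$ to $v$.
Since $H$ is acyclic, $M$ has polynomial entries and, in a topological
order, is triangular with unit diagonal.  Block inversion of $I-W$ gives
\begin{equation}
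  \label{eq:block}
  \Sigma^{(P,Q)}_{A,B}\;=\;M_{A',B}.
\end{equation}

\subsection{Differentiating null vectors}

The following lemma is the key step.

\begin{lemma}
  \label{lem:arc}
  Let $X,Y\subseteq U$, and let $u\to v$ be an arc of $H$.  Then at
  least one of $M_{X,Y\cup\{u\}}$ and $M_{X\cup\{v\},Y}$ has the same
  rank as $M_{X,Y}$.
\end{lemma}

\begin{proof}
  Suppose that both ranks are larger.  Then there are a row vector $x$
  and a column vector $y$ over $\mathbb K$ with
  \[
    xM_{X,Y}=0,\qquad M_{X,Y}\,y=0,
  \]
  for which $f=xM_{X,U}$ and $g=M_{U,Y}\,y$ satisfy $f_u\neq0$ and
  $g_v\neq0$.

  Let $\partial$ be the partial derivative with respect to a parameter
  $\theta$.  Differentiating $M_{X,Y}\,y=0$ and multiplying by $x$ on
  the left gives $x(\partial M_{X,Y})y=0$.  Since
  $\partial M=M(\partial W)M$, this says $f(\partial W)g=0$.  Thus, for
  every parameter $\theta$,
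  \begin{equation}
    \label{eq:sum}
    \sum_{\text{arcs } s\to t \text{ of weight }\theta} f_s\,g_t\;=\;0.
  \end{equation}

  We claim that every summand in~\eqref{eq:sum} is zero.  This is clear
  if there is at most one.  Otherwise there are exactly two, coming from
  the arcs $i\to j$ and $j'\to i'$ if $\theta=\lambda_{ij}$, and from
  $i'\to j$ and $j'\to i$ if $\theta=\omega_{ij}$ with $i\neq j$.  In
  both cases $j\in P\cap Q$, one summand has the factor $g_j$, and the
  other has the factor $f_{j'}$.  But $j'\to j$ is the only arc of
  weight $\omega_{jj}$, so~\eqref{eq:sum} for $\omega_{jj}$ reads
  $f_{j'}g_j=0$.  Hence one of the two summands is zero, and then so is
  the other.

  Taking $\theta$ to be the weight of $u\to v$ gives $f_ug_v=0$, a
  contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(i)}
\label{sec:rank}

\begin{proof}[Upper bound]
  Let $S$ attain the minimum in~\eqref{eq:m}.  Cutting each path from
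  $A'$ to $B$ at its first node in $S$ gives
  \begin{equation}
    \label{eq:factor}
    M_{A',B}\;=\;F\,M_{S,B},
  \end{equation}
  where $F_{a's}$ is the total weight of the paths from $a'\in A'$ to
  $s\in S$ that meet $S$ only in their last node.  This is an identity
  of polynomial matrices, so $M_{A',B}$ has rank at most $|S|=m$ at
  every value of the parameters.
\end{proof}

\begin{proof}[Generic equality]
  Let $r$ be the rank of $M_{A',B}$ over $\mathbb K$.  Among all pairs
  of node sets $X\supseteq A'$ and $Y\supseteq B$ with
  $\rank M_{X,Y}=r$, choose one with $|X|+|Y|$ largest, and put
  \[
    S\;=\;X\cap Y.
  \]
  The principal submatrix $M_{S,S}$ has determinant $1$ and lies inside
  $M_{X,Y}$, so $|S|\le r$.

  By Lemma~\ref{lem:arc} and maximality, every arc $u\to v$ has $u\in Y$
  or $v\in X$.  Take any path from $A'$ to $B$, and let $v$ be its first
  node in $Y$, which exists because $B\subseteq Y$.  If $v$ is the
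  initial node, then $v\in A'\subseteq X$.  If not, then its predecessor
  is outside $Y$, and again $v\in X$.  So $S$ meets every path from $A'$
  to $B$, and $m\le|S|\le r$.

  Some $m\times m$ minor of $M_{A',B}$ is therefore a nonzero
  polynomial, and outside its zeros the rank is $m$.
  By~\eqref{eq:block}, this completes the proof of (i).
\end{proof}

\begin{example}
  For the Verma graph, take $A=P=\{2,4\}$, $B=\{2,3\}$ and
  $Q=\{2,3,4\}$, as in \cite[Example~4.5]{DRW}.  The digraph $H$ is
  shown in Figure~\ref{fig:verma}(b), and $r=1$.  With
  $X=\{2',4',2,4\}$ and $Y=\{2,3\}$ we have
  \[
    M_{X,Y}\;=\;
    \begin{pmatrix}
      \omega_{22}&\omega_{22}\lambda_{23}\\
      \omega_{24}&\omega_{24}\lambda_{23}\\
      1&\lambda_{23}\\
      0&0
    \end{pmatrix}.
  \]
  Any further row or column raises the rank, and this is all the proof
  uses about maximality.  Here $X\cap Y=\{2\}$, which is the separator
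  $(S_L,S_R)=(\emptyset,\{2\})$.
\end{example}

\section{Discussion}
\label{sec:discussion}

\subsubsection*{Contributions}

Theorem~\ref{thm:main}, the digraph $H$, the
factorization~\eqref{eq:factor} and the lemma in
Appendix~\ref{app:minors} are known.  Our contribution is the proof of
generic equality, which consists of Lemma~\ref{lem:arc} and the choice
$S=X\cap Y$.  It replaces the following parts of
\cite[Appendix~A]{DRW}: the Cauchy--Binet argument against cancellation,
the appeal to the Lindstr\"om--Gessel--Viennot lemma, Menger's theorem,
the comparison of Zariski closures for $G$ and its bidirected
subdivision, and the transfer of separators from the subdivision back to
$G$.  Directed and bidirected edges are treated by the same argument.

Two facts that were inputs to the earlier proof are now consequences.
First, by (i) and (ii) there are $m$ restricted treks from $A$ to $B$
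with no sided intersection, which is the nontrivial half of Menger's
theorem in this setting.  Second, the sum defining
$\mathcal P_{A,B,(P,Q)}$ is nonzero as soon as it has a term.  Indeed, a
separator needs a different element for each trek of that term, so
$m=|A|$.

\subsubsection*{Feedback cycles}

Theorem~\ref{thm:main}(i) holds for all mixed graphs, provided that
paths may repeat vertices and that we consider only those $\Lambda$ for
which $(I-\Lambda)_{P,P}$ and $(I-\Lambda)_{Q,Q}$ are invertible.  For
$P=Q=V$ this follows from \cite{DST}, and for the upper bound compare
\cite[Lemma~3.7]{W+}.

To see it in general, note that $M$ is now a matrix of rational
functions, defined at all the parameter values considered, whose Taylor
series at the origin is $\sum_kW^k$.  The
factorization~\eqref{eq:factor} holds over formal power series.  Hence
all minors of $M_{A',B}$ of order $m+1$ are zero in $\mathbb K$, which
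gives the upper bound.  In the proof of generic equality,
$\det M_{S,S}$ is still nonzero because it takes the value $1$ at the
origin.  Lemma~\ref{lem:arc} and the remaining steps are unchanged,
except that the final minor is replaced by its numerator.

\subsubsection*{Restrictions that depend on the endpoints}

In the block matrices of \cite{SD}, the subgraph available to a trek
depends on the row or column to which the trek contributes.
Theorem~\ref{thm:main} does not cover these matrices.

\begin{problem}
  Find an analogue of Lemma~\ref{lem:arc} that determines their generic
  rank.
\end{problem}

\appendix

\section{Proof of Theorem~\ref{thm:main}(ii)}
\label{app:minors}

Under the correspondence of Section~\ref{sec:paths}, restricted trek
systems with no sided intersection are exactly the systems of pairwise
disjoint paths from $A'$ to $B$ in $H$, with the same signs and weights.
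By~\eqref{eq:block}, part (ii) is thus a case of the following classical
lemma, as observed for $P=Q=V$ in \cite{DST}.  We include a proof to
keep the paper self-contained.

\begin{lemma}[Lindstr\"om \cite{Lin}, Gessel--Viennot \cite{GV}]
  Let $M=(I-W)^{-1}$ be the path matrix of a finite weighted acyclic
  digraph, and let $a=(a_1,\dots,a_k)$ and $b=(b_1,\dots,b_k)$ be tuples
  of nodes.  Let $L(a,b)$ be the sum, over all permutations $\pi$ and
  all systems of pairwise node-disjoint paths from $a_i$ to
  $b_{\pi(i)}$, of the sign of $\pi$ times the product of the path
  weights.  Then $\det M_{a,b}=L(a,b)$.
\end{lemma}

\begin{proof}
  We use induction on the number of nodes.  Both sides equal $1$ if
  $k=0$, vanish if a tuple has a repeated entry, and change sign when
  two entries of a tuple are exchanged.  So assume that $k\ge1$ and that
  neither tuple has a repeated entry, and reorder the tuples freely.
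  Choose a node $s$ with no incoming arc.  It lies only on paths that
  start at $s$, so deleting it does not affect paths between other
  nodes.

  Suppose $s$ does not occur in $a$.  If it occurs in $b$, then both
  sides are zero.  If not, delete $s$ and apply induction.

  Suppose $s=a_1=b_1$.  Then the first column of $M_{a,b}$ is
  $(1,0,\dots,0)^T$, and every path system contains the one-node path
  $s$.  Neither side changes when $s$ is removed from both tuples and
  from the digraph, so induction applies.

  Finally, suppose $s=a_1$ does not occur in $b$.  Splitting off the
  first arc of each path from $s$ shows that the first row of $M_{a,b}$
  is $\sum_{s\to c}W_{sc}M_{c,b}$.  With $a^c=(c,a_2,\dots,a_k)$, the
  same splitting applied to path systems gives the second of the
  identities
  \[
    \det M_{a,b}=\sum_{s\to c}W_{sc}\det M_{a^c,b},
    \qquad
    L(a,b)=\sum_{s\to c}W_{sc}\,L(a^c,b),
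  \]
  and the first is linearity in the first row.  The right-hand sides
  agree by induction, applied to the digraph without $s$.
\end{proof}

\end{document}
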